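\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\C{\mathbb C}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\calB{\mathcal B}
\def\calE{\mathcal E}
\def\calL{\mathcal L}
\def\calX{\mathcal X}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Undecidability for neutral network systems]{Approximate controllability of neutral network systems with incommensurate delays is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider linear transport networks of neutral type with unit velocities, Kirchhoff vertex conditions, constant integer coefficients and one unconstrained scalar vertex control. We show that no algorithm decides whether such a network is approximately controllable from the origin in free time. This holds on one fixed graph with $78$ edges and for one fixed list of incommensurate algebraic delays, both for the full state and for the history alone. To every Diophantine equation we attach an explicit network which is controllable exactly when the equation has no solution in natural numbers. The networks used for the full state all pass the Fattorini--Hautus test. The obstruction comes from the planar geometry of the residues at the zeros of the difference operator.
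\end{abstract}

\maketitle

\section{Introduction}\label{intro}
This paper asks whether one can tell, from its coefficients, if the following network system of neutral type is approximately controllable:
\begin{align}\label{SY}
\begin{cases}
\partial_t\varrho^j(t,x)=\partial_x\varrho^j(t,x)+\displaystyle\sum_{k}\gamma_{jk}\,z^j(t-r_k,x),\\
\varrho^j(t,x)=z^j(t,x)-\displaystyle\sum_{k}\eta_{jk}\,z^j(t-r_k,x),\\
\varrho^j(t,1)=\dfrac1{n_\alpha}\Big(\displaystyle\sum_{i:\ e_i(0)=\alpha}\varrho^i(t,0)+\delta_{\alpha,o}\,v(t)\Big),\qquad \alpha=e_j(1),
\end{cases}
\end{align}
for $t\ge0$, $x\in(0,1)$ and $j=1,\dots,m$. Here $e_1,\dots,e_m$ are the edges of a finite directed graph, in which parallel edges are allowed. Material moves along $e_j$ from the vertex $e_j(1)$ to the vertex $e_j(0)$, and a vertex $\alpha$ shares its inflow equally among its $n_\alpha$ outgoing edges. The scalar control $v$ acts at one vertex $o$. There are finitely many delays $r_k>0$, the largest being $r$, and the coefficients $\gamma_{jk},\eta_{jk}$ are constants. The state at time $t$ consists of $\varrho(t,\cdot)$ and the history $z_t=z(t+\cdot,\cdot)$ on $[-r,0]$.

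System \eqref{SY} is a simple case of the model of El Gantouh and Hadd \cite{EH}, who also allow variable velocities, coupled kernels of bounded variation and input delays. They establish well-posedness, express approximate controllability through the resolvent of the generator, and aim at a rank condition that is easy to check.

There are good reasons to expect such a condition. For delay equations in $\C^n$, approximate controllability is characterized by rank tests of Hautus type; see \cite{Man} for retarded systems, \cite{Sal,Yam} for neutral systems and \cite{CFMS1} for difference equations. For flows in networks without memory on the edges, there is a Kalman condition when the travel times are equal \cite{EKNS} and a Hautus test for arbitrary travel times \cite{CFMS2}. The negative algorithmic results in control theory that we know of rely on nonlinearity, switching or constraints; see the survey \cite{BT}. For linear time-invariant systems, the closest ones concern reachability with controls confined to a prescribed set \cite{FOPSW,DP}.

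We show that when networks and neutral delays are combined, there is no checkable criterion of any kind. To each polynomial $Q$ with integer coefficients we attach two networks of the form \eqref{SY}, with integer coefficients and incommensurate delays. The full state of the first one, and the history of the second one, are approximately controllable if and only if $Q$ has no zero in natural numbers (Theorem \ref{T.main}). It follows that both properties are undecidable, even with the graph, the delays and the difference operator fixed (Theorem \ref{T.und}). As in \cite{EH}, controllability is understood from the origin and in free time. We make no claim for commensurate delays or for retarded networks.

The mechanism is as follows. Near a common zero $\sigma$ of the symbols of the difference operators, the transfer function of $e_j$ behaves like $e^{a_j\zeta}$, where $\zeta$ is a multiple of $1/(\mu-\sigma)$. This is the symbol of a translation of the complex plane by $a_j$. Thus each $\sigma$ determines a planar drawing of the paths of the network, and controllability is lost when pieces of the drawing overlap in a consistent way. With incommensurate delays, the drawings fill an $N$-parameter family densely as $\sigma$ varies. We design the family so that a consistent overlap occurs only near an integer zero of $Q$. Detecting integer solutions by real inequalities along a dense trigonometric curve is an idea of Richardson \cite{Ric}. Our work consists in realizing the inequalities in a linear network and in proving that this network has no other obstruction.

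Section \ref{sec:2} collects the facts on functions of exponential type that we use. Section \ref{sec:3} treats well-posedness and describes the annihilator of the reachable set. In Section \ref{sec:4} we construct the networks and characterize their controllability. Section \ref{sec:5} draws the algorithmic consequences. Throughout, $\N=\{0,1,2,\dots\}$.

\section{Some background on functions of exponential type}\label{sec:2}
We refer to \cite[Chapters 5 and 6]{Boas} for the classical results recalled here.

Let $\calE$ be the space of functions $F(\zeta)$ that are holomorphic and $O(e^{C|\zeta|})$, for some $C$, outside a disc. If $F=\sum_{k\in\Z}c_k\zeta^k$, then $F_+=\sum_{k\ge0}c_k\zeta^k$ is entire of exponential type and $F-F_+=O(1/\zeta)$. The Borel transform is
$$\calB F(Z)=\sum_{k\ge0}k!\,c_kZ^{-k-1}.$$
A compact convex set $K\subset\C$ containing $0$ is said to \emph{carry} $F$ if, for every $\varepsilon>0$,
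$$|F(\zeta)|\le C_\varepsilon\exp\Big(\max_{Z\in K}\re(Z\zeta)+\varepsilon|\zeta|\Big)\qquad\text{for large }|\zeta|.$$
Applying the classical theory to $F_+$ gives the following.
\begin{itemize}
\item[\textbf{(P1)}] (P\'olya) $K$ carries $F$ if and only if $\calB F$ extends holomorphically to $\C\setminus K$. There is a smallest carrier, denoted by $K(F)$.
\item[\textbf{(P2)}] If $K(F)=\{0\}$ and $F$ grows at most polynomially along a line, then $F$ is meromorphic at $\zeta=\infty$.
\end{itemize}

\begin{definition}
Let $Y>0$ and let $\calE_Y$ be the space of $F\in\calE$ with $K(F)\subset\{\im Z\le Y\}$. For $F\in\calE_Y$, we denote by $S_Y(F)$ the set of $s\in\R$ such that the restriction of $\calB F$ to $\{\im Z>Y\}$ has no holomorphic continuation to a neighbourhood of $s+iY$.
\end{definition}

Part (c) of the next lemma is a one-dimensional instance of analytic microlocal ellipticity. We include a direct proof.

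\begin{lemma}\label{L.sing}
Let $Y>0$ and $F,F_1,\dots,F_k\in\calE_Y$.
\begin{itemize}
\item[(a)] $S_Y(F)+iY\subset K(F)$. If $K(F)$ meets the line $\im Z=Y$, then $S_Y(F)\ne\emptyset$.
\item[(b)] If $F_1+\dots+F_k=0$, then no point belongs to exactly one of the sets $S_Y(F_j)$.
\item[(c)] If $u$ is holomorphic and nonzero at $\infty$, $b\in\R$ and $H\ge0$, then
$$S_{Y+H}\big(u\,e^{(b+iH)\zeta}F\big)=b+S_Y(F).$$
\end{itemize}
\end{lemma}
\begin{proof}
The inclusion in (a) follows from \textbf{(P1)}. Suppose that $S_Y(F)=\emptyset$, and let $D$ be a large closed disc containing $K(F)$. By compactness, $\calB F$ continues to the complement of $D\cap\{\im Z\le Y-\delta\}$ for some $\delta\in(0,Y)$. This convex set then contains $K(F)$, which proves (a). Part (b) follows from the linearity of $\calB$.

For (c), write $u=\sum_{k\ge0}u_k\zeta^{-k}$ and take $\xi_0$ large, so that in particular $\sum|u_k|\xi_0^{-k}<\infty$. Put
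$$\calL F(Z)=\int_{\xi_0}^\infty F(-i\xi)e^{iZ\xi}\,d\xi,\qquad \im Z>Y.$$
In this half-plane $\calB F(Z)=-i\int_0^\infty F_+(-i\xi)e^{iZ\xi}d\xi$. Hence $\calB F+i\calL F$ extends holomorphically to $\{\im Z>0\}$, and $S_Y(F)$ can be computed from $\calL F$. Multiplying $F$ by $e^{a\zeta}$ turns $\calL F(Z)$ into $\calL F(Z-a)$. It remains to prove $S_Y(uF)\subset S_Y(F)$, since the opposite inclusion follows by using $1/u$.

Let $s\notin S_Y(F)$, and let $U$ be a disc of diameter at most $1$, centred at $s+iY$, to which $\calL F$ extends as a bounded holomorphic function. The functions $g_k=\calL(\zeta^{-k}F)$ satisfy $g_k'=-g_{k-1}$, so they all extend to $U$. At a fixed $Z_0\in U$ with $\im Z_0>Y$ we have $|g_k(Z_0)|\le C\xi_0^{-k}$. Taylor's formula at $Z_0$, with remainder of order $k$, gives
$$\sup_U|g_k|\le C\sum_{l=0}^k\frac{\xi_0^{\,l-k}}{l!}\le Ce^{\xi_0}\xi_0^{-k}.$$
Thus $\calL(uF)=\sum u_kg_k$ extends to $U$.
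\end{proof}

\section{Well-posedness and duality for networks of neutral type}\label{sec:3}
Fix $1\le p<\infty$ and set
$$X=L^p([0,1];\C^m),\qquad \calX=X\times L^p([-r,0];X).$$
Well-posedness in a much more general setting is the subject of \cite[Section 3]{EH}. For \eqref{SY} it also follows from the method of steps. On a time interval shorter than $1$ and than all delays, the delayed terms are known. Integration along characteristics gives the outflows $\varrho^j(\cdot,0)$ in $L^p$, then the inflows, then $\varrho$ and $z$. These operations are linear and bounded. Hence every initial state in $\calX$ and every $v\in L^p_{loc}$ determine a unique trajectory $(\varrho(t),z_t)$ in $\calX$. If $v$ has compact support, the trajectory and the local $L^p$ norms of its boundary values grow at most exponentially.

\begin{definition}\label{D.contr}
Let $\mathcal R\subset\calX$ be the set of all states $(\varrho(t),z_t)$, $t\ge0$, reached from the zero state with controls $v\in L^p(0,t)$. System \eqref{SY} is \emph{approximately state controllable} if $\mathcal R$ is dense in $\calX$. It is \emph{approximately history controllable} if the projection of $\mathcal R$ is dense in $L^p([-r,0];X)$.
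\end{definition}

These are the notions studied in \cite[Theorems 4.1 and 4.2]{EH}, respectively. Our graphs will satisfy the following assumption.
\begin{itemize}
\item[\textbf{(A)}] Every vertex other than $o$ has exactly one outgoing edge, and following these edges always leads to $o$.
\end{itemize}
We number the edges so that $e_1,\dots,e_n$ are those leaving $o$. If $e_j$ does not end at $o$, we denote by $e_{j^+}$ the edge that follows it. Put
\begin{gather*}
d_j(\mu)=1-\sum_k\eta_{jk}e^{-r_k\mu},\qquad \ell_j(\mu)=\sum_k\gamma_{jk}e^{-r_k\mu},\\
h_j=\ell_j/d_j,\qquad \lambda_j(\mu)=\mu-h_j(\mu),\qquad E_j=e^{-\lambda_j},
\end{gather*}
and let $\Pi$ be the discrete set of zeros of $d_1\cdots d_m$.

By a \emph{functional} $\Lambda=(\psi,\phi)$ we mean a family of densities $\psi_j\in L^1(0,1)$ and $\phi_j\in L^1((-r,0)\times(0,1))$. Through the bilinear integral pairing, every element of $\calX'$ is a functional, and every functional with bounded densities lies in $\calX'$. We set
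\begin{align}\label{Phi}
\Phi_j(\mu,x)=\psi_j(x)+\frac1{d_j(\mu)}\int_{-r}^0e^{\mu\theta}\phi_j(\theta,x)\,d\theta.
\end{align}
These functions determine $\Lambda$, because $\Phi_j(\mu,\cdot)\to\psi_j$ as $\mu\to+\infty$.

We call a family $(\chi_j)$ of functions on $[0,1]$ \emph{compatible} if
\begin{gather}
\chi_j(0)=0\ \text{ if $e_j$ ends at $o$},\qquad \chi_j(0)=\chi_{j^+}(1)\ \text{ otherwise},\label{V1}\\
\chi_1(1)+\dots+\chi_n(1)=0.\label{V2}
\end{gather}
By \textbf{(A)}, the equations
\begin{align}\label{ODE}
\partial_xP_j(\mu,x)+\lambda_j(\mu)P_j(\mu,x)=\Phi_j(\mu,x)
\end{align}
have a unique solution satisfying \eqref{V1}. We call the $P_j$ the \emph{adjoint functions} of $\Lambda$. They are holomorphic in $\mu\in\C\setminus\Pi$ with values in $W^{1,1}(0,1)$. Their boundary values $F_j=P_j(\cdot,1)$ satisfy
\begin{align}\label{rec}
F_j=E_jF_{j^+}+f_j,\qquad f_j(\mu)=\int_0^1e^{-(1-x)\lambda_j(\mu)}\Phi_j(\mu,x)\,dx,
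\end{align}
with the convention $F_{j^+}=0$ if $e_j$ ends at $o$.

\begin{proposition}\label{P.dual}
Assume \textbf{(A)}. A functional $\Lambda\in\calX'$ vanishes on $\mathcal R$ if and only if
\begin{align}\label{ann}
F_1+\dots+F_n=0\qquad\text{on }\C\setminus\Pi.
\end{align}
\end{proposition}
\begin{proof}
Consider a trajectory with initial state $(\varrho_0,0)$ and a compactly supported control. Let $w(t)$ be the common inflow of $e_1,\dots,e_n$. For large $\re\mu$, the Laplace transforms satisfy $d_j\hat z^j=\hat\varrho^j$ and $\lambda_j\hat\varrho^j-\partial_x\hat\varrho^j=\varrho_0^j$. So the transform of $t\mapsto\Lambda(\varrho(t),z_t)$ is
\begin{align}\label{Green}
\sum_{j=1}^m\int_0^1\Phi_j\hat\varrho^j\,dx=\hat w\sum_{j=1}^nF_j+\sum_{j=1}^m\int_0^1P_j\varrho_0^j\,dx.
\end{align}
Here we used \eqref{ODE} and integrated by parts; the boundary terms at vertices other than $o$ cancel by \eqref{V1}. If $\varrho_0=0$ and $v\neq0$, then $w\ne0$, since otherwise the whole trajectory would vanish and so would $v$. The claim follows by analytic continuation.
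\end{proof}

We shall construct annihilating functionals with the help of an elementary identity. If $g(\mu)=\sum c_ke^{-t_k\mu}$ with $0\le t_k\le r$ and $g(s)=0$, then
\begin{align}\label{div}
\frac{g(\mu)}{\mu-s}=-\sum_kc_k\int_{-t_k}^0e^{\mu\theta}e^{-s(\theta+t_k)}\,d\theta.
\end{align}

\begin{proposition}\label{P.loc}
Assume \textbf{(A)} and let $\sigma\in\C$. Let the functions $R_j(s,x)$ be holomorphic for $s$ in a punctured disc around $\sigma$, and suppose that:
\begin{itemize}
\item[(i)] $\partial_xR_j+\lambda_j(s)R_j=0$ outside a finite subset of $(0,1)$ independent of $s$, and the jumps at these points are holomorphic at $s=\sigma$;
\item[(ii)] the family $(R_j(s,\cdot))$ is compatible for each $s$;
\item[(iii)] some $R_j(\cdot,1)$ has an essential singularity at $\sigma$.
\end{itemize}
Then there is a functional $\Lambda=(\psi,\phi)$ with bounded densities which satisfies \eqref{ann} and for which some $F_j$ has an essential singularity at $\sigma$. Moreover, $(\psi_j)$ is a compatible family of Lipschitz functions.
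\end{proposition}
\begin{proof}
Let $P_j$ be the principal part of $R_j$ at $\sigma$. For $\mu$ outside a small circle $\Gamma$ around $\sigma$,
$$P_j(\mu,x)=\frac1{2\pi i}\int_\Gamma\frac{R_j(s,x)}{\mu-s}\,ds.$$
By (i) the jumps disappear in this integral, and also in $\psi_j(x)=\frac1{2\pi i}\int_\Gamma R_j(s,x)ds$. Thus $(P_j(\mu,\cdot))$ and $(\psi_j)$ are compatible families of Lipschitz functions. Furthermore,
\begin{align*}
\partial_xP_j+\lambda_j(\mu)P_j&=\frac1{2\pi i}\int_\Gamma\frac{\lambda_j(\mu)-\lambda_j(s)}{\mu-s}R_j(s,x)\,ds\\
&=\psi_j(x)+\frac1{2\pi i\,d_j(\mu)}\int_\Gamma\frac{h_j(s)d_j(\mu)-\ell_j(\mu)}{\mu-s}R_j(s,x)\,ds.
\end{align*}
By \eqref{div}, this has the form \eqref{Phi} with a bounded $\phi_j$. The $P_j$ are the adjoint functions of the resulting functional, and the assertions follow from (ii) and (iii).
\end{proof}

\begin{lemma}\label{L.zero}
Assume \textbf{(A)} and $d_j(0)=\ell_j(0)=0$ for all $j$. Let $\chi=(\chi_j)$ be a compatible family in $W^{1,1}(0,1)$. Then the $\chi_j/\mu$ are the adjoint functions of a functional $\Lambda_\chi$, which satisfies \eqref{ann} and has first component $\psi=\chi$. Its densities are bounded if $\chi$ is Lipschitz.
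\end{lemma}
\begin{proof}
We have $(\chi_j'+\lambda_j\chi_j)/\mu=\chi_j+(d_j\chi_j'-\ell_j\chi_j)/(\mu d_j)$. Now apply \eqref{div} with $s=0$.
\end{proof}

\section{Diophantine characterization of approximate controllability}\label{sec:4}

\subsection{The networks attached to a polynomial}
Fix integers $N,\nu\ge1$ and numbers $\tau_0,\dots,\tau_N\in(0,\frac1{4\nu})$ such that $1,\tau_0,\dots,\tau_N$ are linearly independent over $\mathbb Q$. Let $Q=\sum q_Iy^I\in\Z[y_1,\dots,y_N]$ have degree at most $\nu$. Define
$$G(y)=\Big(2+2\nu\sum q_I^2\Big)(1+y_1+\dots+y_N)^\nu,\qquad B_l=2lG^2\quad(1\le l\le N).$$
For $y\in[0,\infty)^N$ and $k\in\R^N$ we have $G(y)\ge2+y_l$ and, by the mean value theorem,
\begin{align}\label{Lip}
\max_l|y_l-k_l|\le \frac1{G(y)}\quad\Longrightarrow\quad|Q(y)-Q(k)|\le\frac{\nu\sum|q_I|}{2+2\nu\sum q_I^2}<\frac12.
\end{align}

\emph{The graph.} It consists of the vertex $o$ and $2N+2$ \emph{branches}. Each branch $c$ has a \emph{length} $\beta_c$ and a list of \emph{offsets}. These are the following integer polynomials in $y$, of degree at most $2\nu$.
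\begin{center}
\begin{tabular}{lll}
branch&length&offsets\\ \hline
probe&$1$&$0,\ B_1,\ \dots,\ B_N$\\
test&$2$&$-1-4Q^2$\\
marker $l$\quad$(1\le l\le N)$&$1$&$B_l+Gy_l$\\
comb $l$\quad$(1\le l\le N)$&$G^2$&$B_l-2G,\ B_l-G$
\end{tabular}
\end{center}
A branch $c$ has two vertices $c',c''$ and three kinds of edges: one \emph{feeder} from $o$ to $c'$ for each offset, one \emph{riser} from $c'$ to $c''$, and one \emph{return} from $c''$ to $o$. The graph is strongly connected and satisfies \textbf{(A)}. It has $4N+5$ vertices, $n=4N+2$ feeders and $m=8N+6$ edges in all. We write $c(j)$ for the branch containing $e_j$, and set
$$(b_j,\epsilon_j,\omega_j)=\begin{cases}(\text{its offset},\,1,\,j)&\text{if $e_j$ is a feeder, that is, }j\le n,\\ (0,\,1,\,0)&\text{if $e_j$ is a riser},\\ (\beta_{c(j)},\,0,\,0)&\text{if $e_j$ is a return.}\end{cases}$$
Every edge is still parametrized by $[0,1]$. Lengths and offsets enter only through the coefficients.

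\emph{The coefficients.} With $V_l(\mu)=(e^{\tau_l\mu}-e^{-\tau_l\mu})^2$, put
\begin{align*}
T_j(\mu)&=V_0^{2\nu}\,b_j(V_1/V_0,\dots,V_N/V_0)+\epsilon_j(e^{\tau_0\mu}-e^{-\tau_0\mu}),\\
\tilde d_j(\mu)&=1+\big((j+1)e^{-\mu}\big)^{2n-\omega_j}.
\end{align*}
The function $T_j$ is an integer combination of exponentials $e^{t\mu}$ with $|t|<1$, and $T_j(0)=0$. For each choice of sign, let $\mathsf N^\pm(Q)$ be the network with
\begin{align}\label{coef}
d_j=(1\pm e^{-2\mu})\,\tilde d_j,\qquad \ell_j=e^{-\mu}T_j\tilde d_j+e^{-2n\mu}(1\pm e^{-2\mu}).
\end{align}
This is a system \eqref{SY} with integer coefficients and $r=2n+2$. Its delays belong to the finite set
\begin{align}\label{delays}
(0,r]\cap\Big\{k+\sum_{l=0}^Nk_l\tau_l:\ k,k_l\in\Z,\ |k_l|\le4\nu\Big\}.
\end{align}
For given $N$, $\nu$ and $\tau_l$, the graph, this set and the $\eta_{jk}$ do not depend on $Q$. The $\gamma_{jk}$ are integer polynomials in the coefficients of $Q$.

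\begin{theorem}\label{T.main}
Let $N,\nu,\tau_l$ and $Q$ be as above, and let $1\le p<\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(a)] $Q$ has no zero in $\N^N$;
\item[(b)] $\mathsf N^+(Q)$ is approximately state controllable;
\item[(c)] $\mathsf N^-(Q)$ is approximately history controllable.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We begin by locating the poles of
\begin{align}\label{hj}
h_j(\mu)=\frac{T_j(\mu)}{e^\mu\pm e^{-\mu}}+\frac{e^{-2n\mu}}{\tilde d_j(\mu)}.
\end{align}
The first term carries the arithmetic. The second one will serve to distinguish the feeders as $\re\mu\to-\infty$.

All zeros of $d_j$ are simple. Those of $\tilde d_j$ lie on the line $\re\mu=\log(j+1)$. They are poles of $h_j$, and no other $d_i$ vanishes there; we call them \emph{private poles}. The \emph{common poles} are the points of $i\pi(\Z+\frac12)$ for $\mathsf N^+(Q)$, and of $i\pi(\Z\setminus\{0\})$ for $\mathsf N^-(Q)$. At a common pole $\sigma=i\varsigma$, no $\sin(\tau_l\varsigma)$ vanishes, and we put
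$$y_l=\frac{\sin^2(\tau_l\varsigma)}{\sin^2(\tau_0\varsigma)}>0,\qquad H=\frac{2\sin(\tau_0\varsigma)}{V_0(\sigma)^{2\nu}}\in\R\setminus\{0\},\qquad \zeta=\frac{V_0(\sigma)^{2\nu}}{2e^\sigma(\mu-\sigma)}.$$
Then \eqref{hj} gives
\begin{align}\label{local}
-\lambda_j=a_j\zeta+(\text{a function holomorphic at }\sigma),\qquad a_j=b_j(y)+i\epsilon_jH\neq0.
\end{align}
By Kronecker's theorem, the multiples of $(\tau_0,\dots,\tau_N)$ are dense in $\R^{N+1}/\Z^{N+1}$. Therefore, for either sign,
\begin{align}\label{dense}
\text{the points $y=y(\sigma)$ are dense in }[0,\infty)^N.
\end{align}
We see that every zero of $d_j$ is a simple pole of $\lambda_j$, with one exception. For $\mathsf N^-(Q)$ we have $d_j(0)=\ell_j(0)=0$, and every $\lambda_j$ is holomorphic at $0$.

\subsection{A zero of the polynomial prevents controllability}

\begin{proposition}\label{P.nec}
If $Q(k)=0$ for some $k\in\N^N$, then assertions \emph{(b)} and \emph{(c)} of Theorem \ref{T.main} both fail.
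\end{proposition}
\begin{proof}
Fix the sign. By \eqref{dense} there is a common pole $\sigma$ at which
$$G\,|y_l-k_l|<\tfrac14\quad(1\le l\le N),\qquad 4Q^2<\tfrac14.$$
Here and below, polynomials are evaluated at $y=y(\sigma)$. Write $E[b]$ for the function $E_j$ of the feeder with offset $b$, and let $g_l=-E[B_l-G]/E[B_l-2G]$. We attach a function $U_c$ to each branch:
\begin{align*}
U_{\rm probe}&=U:=e^{(iH+1/2)\zeta},& U_{{\rm comb}\,l}&=-\frac{U\,E[B_l]}{E[B_l-2G]}\sum_{0\le q<k_l}g_l^{\,q},\\
U_{\rm test}&=-\frac{U\,E[0]}{E[-1-4Q^2]},& U_{{\rm marker}\,l}&=-\frac{U\,E[B_l]}{E[B_l+Gy_l]}\,g_l^{\,k_l}.
\end{align*}
Since $E[B_l-2G]+E[B_l-G]=E[B_l-2G](1-g_l)$, the geometric sums telescope, and
\begin{align}\label{tele}
\sum_{j=1}^nE_jU_{c(j)}=0.
\end{align}

By \eqref{local}, each $U_c$ is a finite sum of terms $u\,e^{(iH+t)\zeta}$ with $u$ holomorphic at $\sigma$. For the probe, the test, marker $l$ and comb $l$, the values of $t$ are respectively
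$$\tfrac12,\qquad \tfrac32+4Q^2,\qquad \tfrac12+G(k_l-y_l),\qquad \tfrac12+(q+2)G\quad(0\le q<k_l).$$
In every case $0<t<\beta_c$. For the comb this follows from $Gk_l<G(G-2)+\frac14$.

Let $e_j$ be the return of $c$, let $0<t<\beta_c$, and put $x_t=1-t/\beta_c$. Consider the function equal to $0$ for $x<x_t$ and to $u\,e^{-(x-x_t)\lambda_j}$ for $x>x_t$. It has the jump $u$, and its value at $x=1$ is $u\,e^{t\zeta}$ times a function holomorphic and nonzero at $\sigma$. Solving $\partial_xR+\lambda R=0$ along the riser multiplies this value by $e^{iH\zeta}$ and by another such function. By superposition, we find functions $R_j$ on the returns and risers which satisfy \eqref{V1} and condition (i) of Proposition \ref{P.loc}, and such that $R_j(\cdot,1)=U_c$ on the riser of $c$. On the feeders put $R_j=e^{-x\lambda_j}U_{c(j)}$. The family is compatible by \eqref{tele}, and $U$ has an essential singularity at $\sigma$.

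Propositions \ref{P.loc} and \ref{P.dual} now give a nonzero $\Lambda=(\psi,\phi)\in\calX'$ vanishing on $\mathcal R$. For the sign $+$, this disproves (b). For the sign $-$, Lemma \ref{L.zero} shows that $\Lambda-\Lambda_\psi$ lies in $\calX'$, vanishes on $\mathcal R$ and has first component zero. It is nonzero, because one of its adjoint functions is still singular at $\sigma\ne0$. This disproves (c).
\end{proof}

\subsection{Removing the essential singularities}
The converse rests on the following property of the lengths and offsets.

\begin{lemma}\label{L.comb}
Let $y\in(0,\infty)^N$, and evaluate all polynomials at $y$.
\begin{itemize}
\item[(a)] The offsets $b_1,\dots,b_n$ are pairwise distinct.
\item[(b)] Let $S_c\subset[0,\beta_c]$ be sets, not all empty, such that no real number belongs to exactly one of the $n$ sets $b_j+S_{c(j)}$, $1\le j\le n$. Then $Q$ has a zero in $\N^N$.
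\end{itemize}
\end{lemma}
\begin{proof}
The intervals $I_0=(-\infty,1]$ and $I_l=[B_l-2G,\,B_l+G^2-G]$, $1\le l\le N$, are pairwise disjoint. The interval $b_j+[0,\beta_{c(j)}]$ lies in $I_0$ for the two offsets $-1-4Q^2<0$. Since $y_l\le G-2$, it lies in $I_l$ for the four offsets
$$B_l-2G<B_l-G<B_l<B_l+Gy_l.$$
This proves (a).

For (b), fix $l\ge1$. The four sets lying in $I_l$ are
$$C_l=B_l-2G+S_{{\rm comb}\,l},\quad C_l+G,\quad B_l+S_{\rm probe},\quad M_l=B_l+Gy_l+S_{{\rm marker}\,l}.$$
The last two have diameter at most $1<G$, so each of them meets a class modulo $G\Z$ in at most one point. Suppose that a class meets $C_l$. Its least element in $C_l$ is not in $C_l+G$, and its greatest element in $C_l+G$ is not in $C_l$. These two distinct points must be covered by the last two sets. Hence:
\begin{center}
every class modulo $G\Z$ that meets $C_l$ meets both $B_l+S_{\rm probe}$ and $M_l$.
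\end{center}

If $S_{\rm probe}$ were empty, all the $C_l$ would be empty, and then so would the $M_l$ and $S_{\rm test}$. So there is some $t\in S_{\rm probe}\subset[0,1]$. For each $l$, the point $B_l+t$ lies in $M_l$, $C_l$ or $C_l+G$. In all three cases its class meets $M_l$. Thus $Gy_l+s_l-t=Gk_l$ for some $s_l\in[0,1]$ and $k_l\in\Z$. This gives $|y_l-k_l|\le1/G$, and in particular $k_l\ge0$. Finally, $t$ must lie in $-1-4Q(y)^2+S_{\rm test}$, so $|Q(y)|\le\frac12$. By \eqref{Lip}, the integer $Q(k)$ has modulus less than $1$.
\end{proof}

\begin{proposition}\label{P.mero}
Assume that $Q$ has no zero in $\N^N$. Let $\Lambda$ be a functional for $\mathsf N^+(Q)$ or $\mathsf N^-(Q)$ satisfying \eqref{ann}. Then all the $F_j$ are meromorphic on $\C$.
\end{proposition}
\begin{proof}
At $\mu=0$, the $\lambda_j$ are holomorphic and the $\Phi_j$ have at most simple poles, so there is nothing to prove.

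Let $\sigma$ be a private pole of $e_j$. For $i\ne j$, the functions $E_i$ and $f_i$ are holomorphic at $\sigma$. By \eqref{rec} and \eqref{ann}, so is $W_jF_j$, where $W_j$ is the sum of the products of the $E_i$ along the simple paths from $o$ to $e_j(1)$. (For a feeder, $W_j=1$.) The function $W_j$ is holomorphic at $\sigma$ and is not identically zero, being positive for large real $\mu$. So $F_j$ is meromorphic at $\sigma$, and by \eqref{rec} so are the other $F_i$.

Now let $\sigma$ be a common pole, and use the variable $\zeta$. By \eqref{local} and \eqref{rec},
\begin{align}\label{fj}
E_j=u_je^{a_j\zeta},\qquad |f_j|\le C|\zeta|\max\big(1,|e^{a_j\zeta}|\big),
\end{align}
with $u_j$ holomorphic and nonzero at $\infty$. In particular, the segment $[0,a_j]$ carries $f_j$. We shall use only \eqref{rec}, \eqref{ann} and \eqref{fj}. Replacing every function $F(\zeta)$ by $\overline{F(\bar\zeta)}$ if necessary, we may assume that $H>0$.

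\emph{Risers and returns.} For a branch $c$ with riser $e_i$, write
$$F_c:=F_i=f_i+E_if_{i^+}.$$
This function is carried by the triangle with vertices $0$, $iH$ and $iH+\beta_c$. Equation \eqref{ann} reads
\begin{align}\label{ann2}
\sum_{j=1}^nE_jF_{c(j)}+\sum_{j=1}^nf_j=0.
\end{align}
Let $Y$ be the maximum of $\im Z$ on $\bigcup_cK(F_c)$, and suppose that $Y>0$. By Lemma \ref{L.sing}(a), the sets $S_c=S_Y(F_c)$ lie in $[0,\beta_c]$ and are not all empty. All terms of \eqref{ann2} belong to $\calE_{Y+H}$, and Lemma \ref{L.sing}(a),(c) gives
$$S_{Y+H}(f_j)=\emptyset,\qquad S_{Y+H}(E_jF_{c(j)})=b_j+S_{c(j)}.$$
By Lemma \ref{L.sing}(b) and Lemma \ref{L.comb}(b), $Q$ has a zero in $\N^N$, a contradiction. Thus $Y=0$. Since each triangle meets the real axis only at $0$, we get $K(F_c)=\{0\}$ for all $c$.

The function $F_{i^+}=f_{i^+}=(F_c-f_i)/E_i$ is then carried both by $[0,\beta_c]$ and by $[-iH,0]$, hence by $\{0\}$. By \eqref{fj} it is polynomially bounded on the imaginary axis, so it is meromorphic at $\infty$ by \textbf{(P2)}. It follows that $F_c$ is polynomially bounded on the real axis, and \textbf{(P2)} applies to $F_c$ as well.

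\emph{Feeders.} For $j\le n$, we now know that $F_j=E_jF_{c(j)}+f_j$ is carried by $[0,a_j]$ and is polynomially bounded on the line $\re(a_j\zeta)=0$. Let $Y$ be the maximum of $\im Z$ on $\bigcup_{j\le n}K(F_j)$. If $Y>0$, the sets $S_Y(F_j)\subset\{Yb_j/H\}$ are not all empty, and they are pairwise disjoint by Lemma \ref{L.comb}(a). In view of \eqref{ann}, this contradicts Lemma \ref{L.sing}(b). So $K(F_j)=\{0\}$, and \textbf{(P2)} completes the proof.
\end{proof}

\subsection{A uniqueness result}
The next statement holds for every $Q$.

\begin{proposition}\label{P.uniq}
Let $\Lambda=(\psi,\phi)$ be a functional for $\mathsf N^\pm(Q)$ which satisfies \eqref{ann}, and suppose that all the $F_j$ are meromorphic on $\C$. For the sign $-$, suppose also that $\psi=0$. Then $\Lambda=0$.
\end{proposition}
\begin{proof}
Integrating \eqref{ODE} from $x=0$ or from $x=1$ gives
\begin{align}\label{two}
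\|P_j(\mu,\cdot)\|_\infty\le\|\Phi_j(\mu,\cdot)\|_1+\begin{cases}|F_{j^+}(\mu)|&\text{if }\re\lambda_j(\mu)\ge0,\\ |F_j(\mu)|&\text{if }\re\lambda_j(\mu)\le0.\end{cases}
\end{align}

\emph{Step 1: reduction to entire functions.} By \eqref{two}, $P_j$ is meromorphic with values in $C[0,1]$. Suppose that it had a pole of order $k\ge1$ at a pole of $\lambda_j$. Then $\lambda_jP_j$ would have a pole of order $k+1$. But $\lambda_jP_j=\Phi_j-\partial_xP_j$, and the right side has a pole of order at most $k$ as a distribution in $x$. So $P_j$ is holomorphic at the poles of $\lambda_j$. At a point where $d_j\ne0$, it is holomorphic as soon as $F_{j^+}$ is.

We apply this to the returns, then to the risers, then to the feeders. For the sign $+$, all the $P_j$ are entire. For the sign $-$, their only possible singularity is a simple pole at $0$. The residues form a compatible family $\chi$ in $W^{1,1}(0,1)$, and $\Lambda-\Lambda_\chi$ has entire adjoint functions. If we show that $\Lambda-\Lambda_\chi=0$, then $\chi=\psi=0$ and $\Lambda=0$.

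It therefore suffices to prove, for both signs, that a functional which satisfies \eqref{ann} and has entire adjoint functions is zero.

\emph{Step 2: growth.} The set $\Pi$ is $2\pi i$-periodic and lies in a vertical strip. Let $\Omega$ be the complement of disjoint discs of a fixed small radius around its points. On $\Omega$ we have $|d_j(\mu)|\ge C^{-1}\max(1,e^{-(r-\omega_j)\re\mu})$. Using \eqref{hj} and $\omega_j\le n$, we obtain on $\Omega$
\begin{align}\label{asym}
\lambda_j(\mu)=\mu-A_je^{-\omega_j\mu}+O(1),\qquad\|\Phi_j(\mu,\cdot)\|_1\le C\big(1+e^{-\omega_j\re\mu}\big),
\end{align}
with constants $A_j>0$.

Call an entire function \emph{tame} if its norm is at most $C(1+e^{-C\re\mu})$ for some $C$. By the maximum principle, it is enough to check such bounds on $\Omega$. On returns and risers $\omega_j=0$, so \eqref{ODE} and \eqref{asym} show that $P_j$ is tame. On a feeder $\omega_j=j$, and \eqref{rec} gives
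\begin{align}\label{feed}
|F_j(\mu)|\le C_0\big(1+e^{-C_0\re\mu}\big)\exp\big(A_j\max(0,\re e^{-j\mu})\big).
\end{align}

We show that $F_n,\dots,F_1$ are tame, in this order. Suppose that $F_i$ is tame for $j<i\le n$. By \eqref{ann}, and by \eqref{feed} for the indices below $j$,
$$|F_j(\mu)|\le\exp\big(Ce^{(j-1/2)|\re\mu|}\big),\qquad\re\mu\le0.$$
By \eqref{feed}, the function $e^{C_0\mu}F_j$ is bounded on the imaginary axis and on the part of the left half-plane where $\cos(j\im\mu)\le0$. The rest of that half-plane consists of half-strips of width $\pi/j$. Since $j-\frac12<j$, the Phragm\'en--Lindel\"of principle gives the same bound in each of them. Also, $F_j$ is bounded in the right half-plane by \eqref{feed}. Thus $F_j$ is tame. By \eqref{two}, all the $P_j$ are tame.

\emph{Step 3: vanishing.} Fix $j$. For $\varphi\in C_c^\infty(0,1)$, the function $u_\varphi(\mu)=\int_0^1P_j(\mu,x)\varphi(x)dx$ is tame, and
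\begin{align}\label{test}
\lambda_ju_\varphi=u_{\varphi'}+\int_0^1\Phi_j\varphi\,dx.
\end{align}
In particular, $u_\varphi(\mu)\to0$ as $\mu\to+\infty$. A tame function that is bounded on the negative real axis is constant, by the Phragm\'en--Lindel\"of principle in the two left quadrants and Liouville's theorem. So $P_j=0$ provided that every $u_\varphi$ is bounded on that axis.

For a feeder, \eqref{asym} and \eqref{test} give
$$|u_\varphi(\mu)|\le Ce^{-j|\mu|}|u_{\varphi'}(\mu)|+C\|\varphi\|_\infty\qquad\text{as }\mu\to-\infty.$$
Since $P_j$ is tame, finitely many iterations of this inequality show that $u_\varphi$ is bounded. Hence $P_j=0$ on all feeders.

By \eqref{V1}, $F_j=0$ on every riser. There $\re\lambda_j(\mu)\le0$ and $\Phi_j$ stays bounded as $\mu\to-\infty$, so $P_j$ stays bounded by \eqref{two}. Hence $P_j=0$ on all risers. The same argument then applies to the returns. By \eqref{ODE} all the $\Phi_j$ vanish, and $\Lambda=0$.
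\end{proof}

\begin{proof}[Proof of Theorem \ref{T.main}]
By Proposition \ref{P.nec}, each of (b) and (c) implies (a). Conversely, assume (a). Let $\Lambda\in\calX'$ vanish on $\mathcal R$, with $\psi=0$ in the case of $\mathsf N^-(Q)$. Propositions \ref{P.dual}, \ref{P.mero} and \ref{P.uniq} give $\Lambda=0$. Assertions (b) and (c) follow from the Hahn--Banach theorem.
\end{proof}

\section{Application: undecidability for transport networks of neutral type}\label{sec:5}
We use Matiyasevich's nine unknowns theorem, whose proof is published in \cite{Jones}. It states that for every recursively enumerable set $W\subset\N$ there is a polynomial $M\in\Z[a,y_1,\dots,y_9]$ such that, for $a\in\N$,
\begin{align}\label{nine}
a\in W\quad\Longleftrightarrow\quad M(a,\cdot)\text{ has a zero in }\N^9.
\end{align}

\begin{theorem}\label{T.und}
There are a strongly connected graph with $41$ vertices and $78$ edges, a control vertex $o$, and a finite list of positive algebraic delays, not all commensurate, with the following properties. They hold for each of the two notions in Definition \ref{D.contr} and for every $1\le p<\infty$.
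\begin{itemize}
\item[(a)] There are integers $\eta_{jk}$ such that, for every recursively enumerable set $W\subset\N$, one can find polynomials $\gamma_{jk}\in\Z[\kappa]$ with
$$W=\{\kappa\in\N:\ \text{system \eqref{SY} is not approximately controllable}\}.$$
\item[(b)] For these $\eta_{jk}$, no algorithm takes integers $\gamma_{jk}$ as input and decides whether \eqref{SY} is approximately controllable.
\end{itemize}
\end{theorem}
\begin{proof}
Let $(W_e)_{e\in\N}$ be the standard enumeration of the recursively enumerable sets. The map $(e,\kappa)\mapsto(e+\kappa)^2+\kappa$ is injective on $\N^2$. The image of $\{(e,\kappa):\kappa\in W_e\}$ is recursively enumerable; let $M$ represent it as in \eqref{nine}.

Take $N=9$, and let $\nu$ be the degree of $M$. Let $\tau_0,\dots,\tau_9$ be the square roots of the first ten primes, divided by $24\nu$. These numbers satisfy the assumptions of Section \ref{sec:4}. This fixes the graph and the delays \eqref{delays}. Take the sign $+$ for state controllability and the sign $-$ for history controllability. This fixes the $\eta_{jk}$.

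For $W=W_e$, apply Theorem \ref{T.main} to $Q=M((e+\kappa)^2+\kappa,\cdot)$. The coefficients of $Q$, and hence the $\gamma_{jk}$, are integer polynomials in $\kappa$. This proves (a). Choosing a set $W$ that is not recursive gives (b).
\end{proof}

\begin{corollary}
If ZFC is consistent, then for each of the two notions there is a system as in Theorem \ref{T.und} which is approximately controllable, although ZFC does not prove it.
\end{corollary}
\begin{proof}
Take the family in Theorem \ref{T.und}(a) with $W$ not recursive. For $\kappa\in W$, an explicit zero of $Q$ and Proposition \ref{P.nec} give a proof in ZFC that the system is not controllable. If ZFC proved controllability for every $\kappa\notin W$, then a search through all proofs would decide $W$.
\end{proof}

Finally, the obstruction is not detected by eigenvectors. Call $\Lambda\in\calX'\setminus\{0\}$ an \emph{uncontrollable mode} if, for some $\mu_0\in\C$,
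$$\Lambda(\varrho(t),z_t)=e^{\mu_0t}\Lambda(\varrho(0),z_0)$$
for all initial states and all controls. The Fattorini--Hautus test \cite{Fat} asks that there be no such mode.

\begin{proposition}\label{P.Hautus}
For every $Q$, the network $\mathsf N^+(Q)$ has no uncontrollable mode.
\end{proposition}
\begin{proof}
A mode $\Lambda=(\psi,\phi)$ vanishes on $\mathcal R$, so it satisfies \eqref{ann}. Formula \eqref{Green}, with $\varrho_0$ arbitrary, then gives $P_j(\mu,\cdot)=\psi_j/(\mu-\mu_0)$. So all the $F_j$ are meromorphic, and $\Lambda=0$ by Proposition \ref{P.uniq}.
\end{proof}

\begin{remark}
The condition proposed in \cite[Theorem 4.3]{EH}, in the version cited below, equates the rank of a matrix with finitely many rows to the dimension of the annihilator in $X'$ of a single vector. For a transport network this dimension is infinite. The condition therefore never holds, although $\mathsf N^+(1)$ and $\mathsf N^-(1)$ are approximately history controllable. Theorem \ref{T.und} shows that no modification of it can be necessary and sufficient for the class considered in \cite{EH} and also be verifiable by an algorithm.
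\end{remark}

\end{document}
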